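# The Price of Specifying Tasks with Rewards: The Exact Asymptotics of the Threshold Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Markov reward cannot express every set of acceptable policies, but several rewards with thresholds can. We ask how many are needed. In a contextual bandit with $n$ contexts and two actions, the answer is the *threshold number* of a Boolean function, the least number of halfspaces whose intersection represents it. Zuev and Lipkin showed in 1988 that for almost all functions this number is $\Omega(2^n/n)$ and $O(2^n\ln n/n)$. We close this gap and determine the constant: the number is $(0.4025\ldots+o(1))\,2^n\ln n/n$. We obtain such a formula for every fixed density of rejected policies. The lower bound rests on showing that halfspaces which fit a random task cannot coordinate to avoid overlapping. For general transitions, we give the exact worst-case number of rewards and an upper bound of the same order for random tasks.

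## 1 Introduction

One way to describe a sequential task is to say which policies are acceptable. Abel et al. (2021) showed that a Markov reward cannot always separate these policies from the rest. Miura (2023) showed that a vector of rewards can, if a policy is accepted when each of its expected returns meets a threshold. The direct construction spends one reward on each rejected policy. We call the least sufficient number the *reward dimension* of the task.

As an example, consider an assistant that receives $n$ kinds of request and either answers or refuses each kind. Its policies are the points of $\{0,1\}^n$, and a reward with a threshold rejects a halfspace. The reward dimension is then the number of halfspaces needed to cover the rejected policies without touching an acceptable one. It is also the least width of a threshold network with one hidden layer and an AND output that fits the task.

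For a typical task, the known bounds on this number differ by a factor of $\ln n$ (Zuev and Lipkin, 1988). One might expect the logarithm to be removable. A Hamming ball of radius one is a halfspace, and Hamming codes cover the cube with $O(2^n/n)$ such balls. However, a ball is usable only if its center is rejected. We show that this restriction destroys the advantage of codes, and that no other shape of halfspace restores it.

Our results are as follows.

1. With $n$ states, $k$ actions and any transitions, the largest reward dimension is exactly $k^{n-1}$ (Proposition 3.1).
2. With two actions and any transitions, a random task has expected reward dimension $O(2^n\ln n/n)$ (Proposition 3.2).
3. In a two-action contextual bandit, suppose that policies are rejected independently with probability $p$. Then the reward dimension is asymptotic to
$$\frac{p}{-\sum_{l\ge1}\ln(1-p^l)}\cdot\frac{2^n\ln n}{n}.$$
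This is our main result (Theorem 4.3). The case $p=1/2$ closes the gap of Zuev and Lipkin.

### 1.1 Related work

**Expressivity results** ask which tasks admit a reward representation (Abel et al., 2021; Bowling et al., 2023; Miura, 2023). We use Miura's representation and study its size.

**Threshold number results** concern the cube. Jeroslow (1975) proved that the worst case is $2^{n-1}$, and Proposition 3.1 extends this to controlled transitions and more actions. Hammer et al. (1981) studied monotone functions. The closest work is Zuev and Lipkin (1988), whose bounds for almost all functions are stated above; see also the survey by Anthony (2010). We know of no later improvement to the order of either bound. For the related problem of covering a random function by subcubes, the extra factor lost by greedy covering can be removed (see Pippenger, 2003). For halfspaces it cannot.

**Proof techniques.** Revealing a few variables to weaken the correlations among the others is known as pinning (Montanari, 2008; Raghavendra and Tan, 2012). Kozma and Samotij (2023) use related entropy arguments for lower tails. We need to control products of $n$ variables at probabilities close to $1/n$, which we do by revealing whole subcubes. Lemma B.2 follows the sampling step in the container method of Sapozhenko (1987). Our upper bound uses Hamming-type syndrome maps and Pippenger's covering theorem.

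## 2 Preliminaries

An *environment* consists of $n$ states, $k\ge2$ actions, a transition kernel, a discount $\gamma\in[0,1)$ and an initial distribution. We assume throughout that the initial distribution has full support. Let $\Pi$ be the set of deterministic stationary policies. Two policies are *adjacent* if they differ at exactly one state.

The occupancy measure of $\pi$ is $\eta^\pi(s,a)=\sum_{t\ge0}\gamma^t\Pr_\pi(s_t=s,a_t=a)$. It is positive exactly when $a=\pi(s)$. A reward $R$ is a real function of state-action pairs, and its expected return is $J_R(\pi)=\eta^\pi\cdot R$.

### 2.1 Problem formalization

A *task* is a set $B\subseteq\Pi$ of rejected policies.

**Definition 2.1 (Reward dimension).** The reward dimension $\dim B$ is the least $m$ for which there are rewards $R_1,\dots,R_m$ and thresholds $\theta_1,\dots,\theta_m$ with
$$\pi\notin B\quad\Longleftrightarrow\quad J_{R_j}(\pi)\ge\theta_j\ \text{ for all } j.$$

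Call a set $\{\pi:J_R(\pi)<\theta\}$ a *cut*. Then $\dim B$ is the least number of cuts whose union is $B$. Since $\Pi$ is finite, non-strict inequalities define the same cuts.

An environment is a *contextual bandit* if its transitions do not depend on the action. State occupancies then do not depend on the policy. With two actions, $J_R$ ranges over all affine functions on $\Pi=\{0,1\}^n$. Cuts are therefore the intersections of halfspaces with the cube, and $\dim B$ is the threshold number.

### 2.2 Random tasks

A task is *$p$-random* if it contains each policy independently with probability $p$. We fix $p\in(0,1)$ and let $n\to\infty$. "With high probability" means with probability tending to one. We write
$$N=2^n,\qquad L=\ln n,\qquad \kappa=-\sum_{l\ge1}\ln(1-p^l).$$

## 3 Reward dimension for general transitions

The worst case does not depend on the transitions.

**Proposition 3.1.** *In every environment, $\max_B\dim B=k^{n-1}$.*

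Appendix B.1 contains the proof. Policy iteration shows that every cut is connected, so isolated rejected policies need separate rewards. Random tasks are cheaper than this.

**Proposition 3.2.** *Uniformly over two-action environments, a $p$-random task satisfies*
$$\mathbb E\dim B\le(1+o(1))\,\frac{p}{-\ln(1-p)}\cdot\frac{NL}{n}.$$

We prove this in Appendix C.2. The reason is that one reward can reject any *star*, meaning a policy together with any subset of its neighbors.

## 4 Reward dimension for contextual bandits

In this section the environment is a two-action contextual bandit and $B$ is $p$-random. Here a cut can do better than a star.

**Proposition 4.1.** $\ \mathbb E\dim B\le(1+o(1))\,(p/\kappa)\,NL/n$.

The construction is in Appendix C.1. One cut can have an ordered list of centers $c_1,c_2,\dots$. It can reject the neighbor $c_l+e_i$ if $c_1+e_i,\dots,c_l+e_i$ are all rejected. Given a rejected target, this requires $l-1$ other translates to be rejected, and the center $c_l$ must be rejected too. This accounts for the term $p^l$ in $\kappa$.

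The next result shows that no other construction improves on this one.

**Theorem 4.2.** *For every fixed $\varepsilon\in(0,1)$, with high probability $\dim B>(1-\varepsilon)(p/\kappa)\,NL/n$.*

The proof occupies Appendices B.2 to B.5. We first show that cuts inside $B$ have the form just described, apart from a negligible number of points. The difficulty is that the centers may depend on all of $B$ in an arbitrary way. We therefore reveal the centers in a few random subcubes. This makes the centers around a typical point nearly independent, yet it leaks too little information to predict membership in $B$. Independent centers leave some points uncovered, and there are too many of these to cover individually.

Together, the two bounds give our main result.

**Theorem 4.3.** *For every fixed $p\in(0,1)$,*
$$\frac{\dim B}{2^n\ln n/n}\longrightarrow\frac p\kappa$$
*in mean and in probability. In particular, almost all Boolean functions of $n$ variables have threshold number $(0.4025\ldots+o(1))\,2^n\ln n/n$.*

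*Proof.* Let $V=\kappa n\dim B/(pNL)$. Theorem 4.2 gives $\mathbb E(1-V)^+\to0$. By Proposition 4.1, $\mathbb E|V-1|=\mathbb EV-1+2\,\mathbb E(1-V)^+\to0$. For $p=1/2$ we have $\kappa=1.24206\ldots$ ∎

The same formula gives the least number of affine pieces that a convex piecewise linear score needs to fit random labels on the cube.

## 5 Discussion

Vector rewards express every task, but a typical two-action bandit task saves only a factor of order $n/\ln n$ over the worst case. The logarithm comes from unavoidable overlap. An efficient covering code is highly predictable, whereas the centers of cuts that fit a random task cannot be.

### 5.1 Limitations and future work

Theorem 4.3 assumes two actions, action-independent transitions and a fixed density. Controlled transitions allow other shapes of cuts, and we do not determine whether they can make typical tasks cheaper. Our results also concern exact representation. Structured tasks and approximate representations may need far fewer rewards.

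## Impact statement

These results describe the limits of a specification method. They do not imply that tasks arising in practice need exponentially many rewards.

# Appendix

Appendix A lists the tools, Appendix B proves the lower bounds, and Appendix C gives the constructions. Addition on the cube is modulo two, and entropies are in nats. Implicit constants may depend on any fixed parameter, and in asymptotic statements $n$ is sufficiently large.

## A Tools

**Harris's inequality.** For decreasing events $E_j$ in a product measure on bits, $\Pr(\bigcap_jE_j)\ge\prod_j\Pr(E_j)$.

**McDiarmid's inequality.** Suppose that changing the $j$th independent input changes $f$ by at most $b_j$. Then $\Pr(|f-\mathbb Ef|>\xi)\le2\exp(-2\xi^2/\sum_jb_j^2)$.

**Finner's inequality** (Finner, 1992). Let $f_j\ge0$ be functions of independent variables, with each variable read by at most $K$ of them. Then $\mathbb E\prod_jf_j^{1/K}\le\prod_j(\mathbb Ef_j)^{1/K}$. For indicators $Y_j$ of this kind with total mean $\mu$, take $f_j=e^{-Y_j}$ and apply Markov's inequality to get
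$$\Pr\Big(\sum_jY_j\le\mu/2\Big)\le e^{-\mu/(8K)}.\tag{1}$$

**Pippenger's theorem** (Alon and Spencer, 2008, Theorem 4.7.1). Fix $r\ge2$. Consider $r$-uniform hypergraphs on vertex sets $V$ without isolated vertices, and a parameter $\Delta\to\infty$ with $\Delta\le|V|$. Suppose that:

- all but $o(|V|)$ degrees are $(1+o(1))\Delta$;
- all degrees are $O(\Delta)$;
- any two vertices share $o(\Delta)$ edges.

Then $(1+o(1))|V|/r$ edges cover $V$. Deleting overlapping edges one at a time takes $o(|V|)$ deletions, so some matching covers $(1-o(1))|V|$ vertices.

We also use the following consequence of the Donsker–Varadhan inequality.

**Lemma A.1.** *Let $\psi=\psi(X)$ and $Z=Z(Y)$ take values in $[0,1]$, and let $\delta\in(0,1]$. Then*
$$\mathbb E[\psi Z]\le(1+\delta)\,\mathbb E\psi\,\mathbb EZ+I(X;Y)/\delta.$$

*Proof.* For each value $a$ of $X$,
$$\delta\,\mathbb E[Z\mid X=a]\le\mathrm{KL}(P_{Y|a}\|P_Y)+\ln\mathbb Ee^{\delta Z}\le\mathrm{KL}(P_{Y|a}\|P_Y)+(\delta+\delta^2)\,\mathbb EZ.$$
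Multiply by $\psi(a)/\delta$ and average over $a$. ∎

## B Lower bounds on the reward dimension

### B.1 Proof of Proposition 3.1

Every product set of policies is a cut: give reward zero to its allowed actions and reward one to all others. The policies of $B$ with prescribed actions on the first $n-1$ states form a product set. Hence $\dim B\le k^{n-1}$.

For the converse we use two facts that follow from full initial support (Puterman, 1994, Chapter 6). A policy that does not minimize $J_R$ has a neighbor with strictly smaller return. The minimizers form a product set, which is connected. So every nonempty cut is connected.

Identify the actions with $\mathbb Z_k$ and take $B=\{\pi:\sum_s\pi(s)=0\}$. This set has $k^{n-1}$ elements and no adjacent pair. Every cut inside it therefore has at most one element. ∎

### B.2 From cuts to chains

For the rest of Appendix B we work on the cube. Fix $\varepsilon\in(0,1)$ and set
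$$M=\lfloor(1-\varepsilon)(p/\kappa)NL/n\rfloor,\qquad h=\lceil2L/\ln(1/p)\rceil.$$
Thus $p^h\le n^{-2}$.

A *chain* is a nonempty sequence $c=(c_1,c_2,\dots)$ of at most $h$ distinct points, in which each point after the first is adjacent to an earlier one. At most $h(nh)^h=e^{O(L^2)}$ chains start at a given point. The *shadow* of $c$ is
$$\mathrm{Sh}(c)=\{c_j+e_i:\ i\in[n]\text{ and }c_1+e_i,\dots,c_j+e_i\in B\}.$$

**Lemma B.1.** *With high probability there is a set $E$ with $|E|\le N/n$ such that every nonempty cut $T\subseteq B$ contains a chain $c$ with*
$$|T\setminus(\mathrm{Sh}(c)\cup E)|\le e^{O((\ln L)^2)}=n^{o(1)}.$$

*Proof.* For a chain $c$ of length $h$, let $I_0(c)$ be the set of coordinates on which it is not constant. Then $|I_0(c)|<h$. Let $I_1(c)$ be the set of $i\notin I_0(c)$ for which the whole translate $c+e_i$ lies in $B$. Translates in different directions outside $I_0(c)$ are disjoint, so
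$$\Pr(|I_1(c)|\ge L^2)\le(np^h)^{\lceil L^2\rceil}\le e^{-L^3}.$$

Put $d_0=\lceil\log_2L^3\rceil$. Call $v$ *exceptional* if it starts a chain of length $h$ with $|I_1|\ge L^2$, or lies in a $d_0$-dimensional subcube contained in $B$. This has probability at most $e^{O(L^2)-L^3}+n^{d_0}p^{L^3}=e^{-\Omega(L^3)}$.

Let $E$ consist of the points within distance $d_1=\lceil2\log_2n\rceil$ of an exceptional point. Then $\mathbb E|E|\le N(n+1)^{d_1}e^{-\Omega(L^3)}=o(N/n)$. Also, $B$ contains a $d_1$-dimensional subcube with probability at most $3^np^{n^2}=o(1)$. We may therefore assume that $|E|\le N/n$ and that there is no such subcube.

Let $v$ minimize the affine function defining $T$. For some weights $w_i\ge0$,
$$T=\Big\{v+\mathbf 1_I:\ \sum_{i\in I}w_i\le\theta\Big\}.$$
If $x\in T$, the whole subcube between $v$ and $x$ lies in $T$. Order $T$ by weight, breaking ties by increasing $|I|$. Its first $\min(h,|T|)$ points form a chain $c$ starting at $v$. The claim is immediate if $|T|\le h$. If $v$ is exceptional, then $T\subseteq E$. Assume that neither holds.

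Take $x=v+\mathbf 1_I\in T$, and suppose that some $i\in I$ lies outside $I_0(c)\cup I_1(c)$. Put $x'=x+e_i\in T$. If $c_j$ weighs no more than $x'$, then $c_j+e_i$ weighs no more than $x$ and so belongs to $T$. If $x'$ were outside the chain, this would hold for every $j$, giving $i\in I_1(c)$. So $x'$ is in the chain, and the same observation gives $x\in\mathrm{Sh}(c)$.

Every point of $T\setminus\mathrm{Sh}(c)$ thus has $I\subseteq I_0(c)\cup I_1(c)$. Since $v$ is not exceptional, it also has $|I|<d_0$. There are at most $(h+L^2+1)^{d_0}$ such points. ∎

### B.3 Counting the points outside all shadows

A *family* $\mathcal C$ is a set of at most $M$ chains. There are at most $Ne^{O(L^2)}$ chains in total. The bound $\sum_{j\le b}\binom aj\le(ea/b)^b$ then shows that the number of families is at most
$$\exp(O(ML^2))=\exp(O(NL^3/n)).\tag{2}$$
The *degree* of a point $x$ is the number of pairs $(c,j)$ with $c\in\mathcal C$ and $c_j$ adjacent to $x$. We first set aside the points of large degree.

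**Lemma B.2.** *One can assign a set $U=U(\mathcal C)$ to each family so that $|U|=o(N)$, all degrees outside $U$ are at most $L^7$, and only $\exp(o(N/n))$ different sets are used.*

*Proof.* Sample each chain of $\mathcal C$ with probability $L^{-4}$. A point of degree above $L^7$ is adjacent to at least $L^7/h$ chains. Call it *missed* if none of them is sampled. This has probability at most $e^{-L^3/h}\le n^{-3}$.

By Markov's inequality, some sample has at most $3M/L^4$ chains and misses at most $3N/n^3$ points. Let $U$ consist of the missed points and all neighbors of points on the sampled chains. Then $|U|=O(N/L^2)$. Counting as in (2), there are $\exp(O(N/(nL)))$ possible samples. There are $\exp(O(N/n^2))$ possible sets of missed points. ∎

An *attempt* is a triple $(c,j,i)$ with $c\in\mathcal C$ and $c_j+e_i\notin U$. Its *target* is $c_j+e_i$, its *direction* is $i$, and its *test set* is
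$$\{c_1+e_i,\dots,c_j+e_i\}\setminus U.$$
Its *level* is the size of the test set. Attempts with the same $c$ and $i$ have different levels, so
$$\text{there are at most } Mn \text{ attempts of each level.}\tag{3}$$
Define
$$\Phi_x=\prod_{\text{attempts with target }x}\big(1-p^{\,\mathrm{level}-1}\big),\qquad\Phi(\mathcal C)=\sum_{x\notin U}\Phi_x.$$
These quantities depend on the family alone.

**Lemma B.3.** *With high probability, every family with $\Phi(\mathcal C)\ge Nn^{-1+\varepsilon/4}$ leaves at least $p\,\Phi(\mathcal C)/2$ points of $B$ outside all its shadows.*

*Proof.* Fix such a family. For $x\notin U$, let $Y_x$ indicate that $x\in B$ and that no attempt with target $x$ has its test set inside $B$. If $Y_x=1$, then $x$ is in no shadow. Conditioning on $x\in B$ and applying Harris's inequality gives $\mathbb EY_x\ge p\,\Phi_x$.

No $Y_x$ reads a point of $U$. Any other point belongs to at most $hL^7$ test sets, by the degree bound. So (1) applies with $K=hL^7+1$, and the failure probability is at most $\exp(-\Omega(Nn^{-1+\varepsilon/4}/L^8))$. A union bound using (2) completes the proof. ∎

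### B.4 Chains inside a random set cannot coordinate

**Lemma B.4.** *With probability at least $1-1/n$, every family whose chains lie in $B$ satisfies $\Phi(\mathcal C)\ge Nn^{-1+\varepsilon/4}$.*

*Proof.* Suppose that a violating family exists with probability more than $1/n$. Condition on this event throughout the proof, and choose a violating family $\mathcal C$ as a function of $B$. We will show that $\mathbb E\Phi(\mathcal C)>Nn^{-1+\varepsilon/4}$, a contradiction.

Fix $\delta\in(0,1]$ so small that $q=(1+\delta)^2p<1$ and
$$\kappa':=-\sum_{l\ge1}\ln(1-qp^{l-1})\quad\text{satisfies}\quad(1-\varepsilon)\kappa'/\kappa\le1-0.9\varepsilon.\tag{4}$$

For a point $v$, let $X_v$ be the set of pairs $(c,j)$ with $c\in\mathcal C$ and $c_j=v$. Note that $X_v\ne\emptyset$ implies $v\in B$. Over all $v$, there are at most $Ne^{O(L^2)}$ possible pairs, of which at most $Mh$ are present. Subadditivity and concavity of entropy, applied to their indicators, give
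$$H_0:=\sum_vH(X_v)=O(MhL^2)=O(NL^4/n).$$

**Step 1: Revealing subcubes.** For $g\subseteq[n]$, the *$g$-fiber* of $x$ is the set of points that agree with $x$ on $g$. Write $X[g,x]$ for the collection of all $X_v$ with $v$ in this fiber. Put $G=\lceil L^3\rceil$.

In one *round*, we choose $g$ by including each coordinate independently with probability $1/G$. We then select each $g$-fiber independently with probability $1/n$, and reveal $X_v$ on the selected fibers. All these choices are independent of $B$ and of other rounds. Let $F_t$ consist of $U$ together with the choices and revealed values of the first $t$ rounds.

The sum $\sum_vH(X_v\mid F_t)$ is nonincreasing in $t$ and lies in $[0,H_0]$. So for some $t<\lceil n/L^5\rceil$, the next round decreases it by at most $H_0L^5/n$. Fix this $t$ and write $F=F_t$.

Given $v$ and $g$, the fibers of the points $v+e_i$, $i\in g$, are distinct. For each $i\in g$, consider the event that the fiber of $v+e_i$ is the only one of these selected in the next round. These events are disjoint, and each has probability at least $1/(en)$. On such an event, the round decreases $H(X_v\mid F)$ by at least $I(X_v;X[g,v+e_i]\mid F)$. Summing over $v$ and substituting $x=v+e_i$ gives
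$$\mathbb E_g\sum_x\sum_{i\in g}I\big(X_{x+e_i};X[g,x]\mid F\big)\le eH_0L^5=O(NL^9/n).\tag{5}$$

**Step 2: Few points become predictable.** Each $X_v$ is revealed in $F$ with probability at most $L^{-5}$. By Lemma B.2,
$$I(B;F)\le H(U)+H_0/L^5=o(N/n).$$
Let $\mu_p$ be the unconditioned product law of $B$. Our conditioning has relative entropy at most $\ln n$. Since $\mu_p$ is a product measure,
$$\sum_v\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\Pr(v\in B\mid F))\,\|\,\mathrm{Ber}(p)\big)\le\mathbb E\,\mathrm{KL}(P_{B|F}\|\mu_p)\le\ln n+I(B;F).$$

Call $v$ *exposed* if $\Pr(v\in B\mid F)>(1+\delta)p$. By Pinsker's inequality, the expected number of exposed points is $o(N/n)$. Call $x$ *regular* if $x\notin U$ and $x$ has no exposed neighbor. Regularity is determined by $F$, and the expected number of irregular points is $o(N)$.

**Step 3: Bounding the coverage of a typical point.** For regular $x$, define
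$$\psi_i=1-\prod_{\text{attempts with target }x\text{ and direction }i}\big(1-p^{\,\mathrm{level}-1}\big).$$
Then $\Phi_x=\prod_i(1-\psi_i)$. Given $F$, the variable $\psi_i$ is a function of $X_{x+e_i}$ that vanishes when this set is empty. It is therefore nonzero with conditional probability at most $(1+\delta)p$. Put
$$a_i=(1+\delta)\,\mathbb E[\psi_i\mid F]\le q,\qquad\Lambda_x=-\sum_i\ln(1-a_i).$$

Divide the conditional probabilities of the nonzero values of $\psi_i$ by $(1+\delta)p$, and place the remaining mass at zero. Under this distribution $q\psi_i$ has mean $a_i$. Jensen's inequality gives
$$-\ln(1-a_i)\le\frac1p\,\mathbb E[-\ln(1-q\psi_i)\mid F].$$
For $s,s'\in[0,1]$ we have $1-q(s+s'-ss')\ge(1-qs)(1-qs')$. By induction, $1-q\psi_i\ge\prod(1-qp^{\,\mathrm{level}-1})$, where the product is over the attempts defining $\psi_i$. Summing, and using (3) and (4), we obtain
$$\mathbb E\sum_{x\text{ regular}}\Lambda_x\le\frac{Mn\kappa'}{p}\le(1-0.9\varepsilon)NL.$$

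Call $x$ *good* if it is regular and $\Lambda_x\le(1-\varepsilon/2)L$. By Markov's inequality, the expected number of regular points that are not good is at most $(1-0.4\varepsilon)N$. Hence
$$\mathbb E\,\#\{\text{good points}\}\ge\varepsilon N/3.\tag{6}$$

**Step 4: Good points often escape.** Fix a value $f$ of $F$ and a good point $x$. Expectations in this step are conditional on $F=f$. Assign each coordinate independently and uniformly to one of $G$ groups $g_1,\dots,g_G$. For the moment fix this partition, and put
$$s_b=\sum_{i\in g_b}a_i,\qquad Z_b=\prod_{i\in g_1\cup\dots\cup g_b}(1-\psi_i).$$
Thus $Z_0=1$, $Z_G=\Phi_x$, and $Z_b\ge Z_{b-1}(1-\sum_{i\in g_b}\psi_i)$.

The neighbors of $x$ in the directions of earlier groups lie in the $g_b$-fiber of $x$. So $Z_{b-1}$ is a function of $X[g_b,x]$. Lemma A.1 yields
$$\mathbb EZ_b\ge(1-s_b)\,\mathbb EZ_{b-1}-\mathrm{err}_b,\qquad\mathrm{err}_b=\frac1\delta\sum_{i\in g_b}I\big(X_{x+e_i};X[g_b,x]\mid F=f\big).\tag{7}$$

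Let $W_b=\sum a_ia_{i'}$, summed over pairs $i<i'$ in $g_b$. Since $\sum_ia_i\le L$, the average of $\sum_bW_b$ over partitions is at most $L^2/(2G)$. So $\sum_bW_b\le1/L$ for at least half of the partitions.

For such a partition, $s_b^2\le qs_b+2W_b$ implies $s_b\le q+\sqrt{2/L}\le(1+q)/2$. Bonferroni's inequality then gives
$$\prod_{i\in g_b}(1-a_i)\le1-s_b+W_b\le(1-s_b)\exp\Big(\frac{2W_b}{1-q}\Big).$$
Multiplying over $b$ shows that $\prod_b(1-s_b)\ge e^{-\Lambda_x}/2$. Every factor $1-s_b$ lies in $[0,1]$, so we can iterate (7) to obtain
$$\mathbb E[\Phi_x\mid F=f]+\sum_b\mathrm{err}_b\ge\tfrac12n^{-1+\varepsilon/2}.$$
For the other partitions, the left side is nonnegative.

**Step 5: Averaging.** Average the last inequality over partitions, sum over good points, and average over $f$. Each group has the same law as $g$ in Step 1. By (5), the errors total at most $(G/\delta)\cdot O(NL^9/n)$. With (6), this gives
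$$\mathbb E\Phi(\mathcal C)\ge\frac{\varepsilon}{12}Nn^{-1+\varepsilon/2}-O(NL^{12}/n)>Nn^{-1+\varepsilon/4}.\qquad∎$$

### B.5 Proof of Theorem 4.2

With high probability the conclusions of Lemmas B.1, B.3 and B.4 all hold. Suppose that $B$ is then a union of at most $M$ cuts. Lemma B.1 gives a family of chains inside $B$ whose shadows miss at most
$$N/n+Mn^{o(1)}=Nn^{-1+o(1)}$$
points of $B$. By Lemmas B.4 and B.3, these shadows miss at least $(p/2)Nn^{-1+\varepsilon/4}$ points of $B$. This is impossible for large $n$. ∎

## C Constructions of reward functions

### C.1 Proof of Proposition 4.1

Fix $\varepsilon>0$ and an integer $d\ge0$. Put
$$r=2^d,\qquad\kappa_r=-\sum_{l=1}^r\ln(1-p^l),\qquad m=\lceil(1+\varepsilon)L/\kappa_r\rceil,\qquad\ell=\lceil L^2\rceil.$$
Reserve $d$ blocks of $\ell$ *inner* coordinates, and call the other $n'=n-d\ell$ coordinates *outer*. Write points as $(y,u)$ with $y$ inner and $u$ outer. The slices $B_u=\{y:(y,u)\in B\}$ are independent.

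A *cell* is a $d$-dimensional subcube of the inner cube with one free coordinate in each block. Each inner point lies in $\ell^d$ cells. The *color* $\chi(y)\in\mathbb F_2^d$ is the vector of block parities, so a cell has one point of each color. For $a\in\mathbb F_2^d$, let $\mathrm{rank}_a(y)$ be one plus the integer with binary digits $\chi(y)+a$. On a cell, this is an affine function of the free coordinates that takes each value in $[r]$ once.

**Step 1: The cuts.** Take a cell $\Gamma\subseteq B_u$ and $a\in\mathbb F_2^d$. For each outer direction $i$, let $r_i\in\{0,\dots,r\}$ be maximal such that all points of $\Gamma$ of rank at most $r_i$ lie in $B_{u+e_i}$. Define
$$T(\Gamma,a,u)=(\Gamma\times\{u\})\cup\bigcup_i\{(y,u+e_i):y\in\Gamma,\ \mathrm{rank}_a(y)\le r_i\}.$$
This set lies in $B$. To see that it is a cut, let $\bar y$ be the point of $\Gamma$ with the same free coordinates as $y$. The set consists exactly of the solutions $(y,u')$ of the affine inequality
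$$\mathrm{rank}_a(\bar y)+4r\,\mathrm{dist}(y,\bar y)+\sum_{i:\,u'_i\ne u_i}(3r-r_i)\le3r.$$

**Step 2: Packing cells into a slice.** Fix $y$ and a set $\Sigma$ of colors other than $\chi(y)$. Let $\rho$ be the fraction of cells through $y$ whose points with colors in $\Sigma$ all lie in $B_u$. It has mean $p^{|\Sigma|}$ and does not depend on whether $y\in B_u$.

A point differing from $y$ in one coordinate of each of $j\ge1$ blocks changes $\rho$ by at most $\ell^{-j}$. There are $\binom dj\ell^j$ such points, and no other points matter. The squared changes sum to at most $r/\ell$. McDiarmid's inequality gives
$$\Pr\big(|\rho-p^{|\Sigma|}|>L^{-1/4}\big)\le2e^{-2L^{3/2}/r}=o(1/n).\tag{8}$$

For $d\ge1$, consider the $r$-uniform hypergraph of cells contained in $B_u$. By (8) and Markov's inequality, with high probability all but a vanishing fraction of its vertices have degree $(1+o(1))p^{r-1}\ell^d$. All degrees are at most $\ell^d$, and two points share at most $\ell^{d-1}$ cells. After removing isolated vertices, Pippenger's theorem gives disjoint cells covering a $1-o(1)$ fraction of $B_u$. For $d=0$ this is trivial.

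Independently for each $u$, select a uniformly random largest collection of disjoint cells in $B_u$. The expected fraction of the inner cube that it covers is some $\beta=p-o(1)$ with $\beta\le p$. Translations and permutations within blocks act transitively on cells and preserve the law of the selection. Each cell is therefore selected with probability exactly $\beta/\ell^d$.

**Step 3: Choosing the slices.** Let $2^b$ be the largest power of two not exceeding $n'/\sqrt L$, and put $\omega=\lfloor n'/2^b\rfloor=\Theta(\sqrt L)$. Choose a linear map $\sigma:\mathbb F_2^{n'}\to\mathbb F_2^b$ in which every vector occurs as a column at least $\omega$ times. Choose disjoint sets $S_a\subseteq\mathbb F_2^b$ of size $\lceil m/\omega\rceil$, one for each $a\in\mathbb F_2^d$, and let $C_a=\sigma^{-1}(S_a)$.

The sets $C_a$ are disjoint, and every outer point has at least $m$ neighbors in each. Each has density at most
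$$(m/\omega+1)(\omega+1)/n'=(1+o(1))\,m/n.$$
Use the cut $T(\Gamma,a,u)$ for every $a$, every $u\in C_a$ and every selected cell $\Gamma\subseteq B_u$. The expected number of these cuts is
$$\sum_a|C_a|\,\beta\,2^{d\ell}/r\le(1+o(1))\,pmN/n.$$

**Step 4: The remaining points.** Fix $(y,u)$ and condition on a slice $B_u$ containing $y$. Let $\rho_a$ be the fraction of cells through $y$ whose points of smaller $\mathrm{rank}_a$ all lie in $B_u$. Since selected cells are disjoint, the cuts from a neighbor $u'\in C_a$ cover $(y,u)$ with probability $\beta\rho_a$. These events are independent for different neighbors.

By (8), outside an event of probability $o(1/n)$, we have $\rho_a=p^{\mathrm{rank}_a(y)-1}+o(1)$ for all $a$. As $a$ varies, $\mathrm{rank}_a(y)$ takes each value in $[r]$ once. So the probability that $(y,u)$ is in $B$ and uncovered is at most
$$\prod_{l=1}^r(1-p^l+o(1))^m+o(1/n)=n^{-1-\varepsilon+o(1)}+o(1/n)=o(1/n).$$
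Cover each remaining point by a singleton cut. This gives
$$\mathbb E\dim B\le(1+\varepsilon+o(1))\,\frac p{\kappa_r}\cdot\frac{NL}{n}.$$
Since $\varepsilon$ and $d$ were arbitrary and $\kappa_r\to\kappa$, the proposition follows. ∎

### C.2 Proof of Proposition 3.2

For $d=0$, the construction above uses only stars, and $\kappa_1=-\ln(1-p)$. It suffices to show that every star is a cut in every two-action environment.

Fix a policy $\pi_0$ and a set $I$ of states. Let $\pi_s$ differ from $\pi_0$ only at $s$, and put $\xi_s(\pi)=\eta^\pi(s,1-\pi_0(s))$. Give reward zero to the actions of $\pi_0$. At $s\in I$, give the other action reward $1/\xi_s(\pi_s)$. At $s\notin I$, give it a reward so large that every policy using it has return above one. Then $\pi_0$ has return zero, and each $\pi_s$ with $s\in I$ has return one.

Conversely, suppose that $J_R(\pi)\le1$. Then $\xi_s(\pi)=0$ for $s\notin I$, and the numbers $\lambda_s=\xi_s(\pi)/\xi_s(\pi_s)$, $s\in I$, sum to at most one. The mixture
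$$\Big(1-\sum_{s\in I}\lambda_s\Big)\eta^{\pi_0}+\sum_{s\in I}\lambda_s\eta^{\pi_s}$$
satisfies the Bellman flow equations and agrees with $\eta^\pi$ on all actions not taken by $\pi_0$. The flow equations determine the other coordinates, because $\mathrm{Id}-\gamma P_{\pi_0}$ is invertible, where $P_{\pi_0}$ is the transition matrix of $\pi_0$. So the mixture equals $\eta^\pi$.

A policy with positive weight in the mixture can use only the actions of $\pi$, and hence equals $\pi$. Therefore
$$\{\pi:J_R(\pi)\le1\}=\{\pi_0\}\cup\{\pi_s:s\in I\}.\qquad∎$$
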